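# Order-Optimal Regret without Coverage in Average Reward Markov Decision Processes with Compatible Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regret along a single trajectory of an average reward Markov Decision Process (MDP) in which the advantage function of every stationary policy is linear in $d$ known features. Existing regret bounds under assumptions of this type also require the policies to explore by themselves, as measured by a hitting time or by the least eigenvalue of a Fisher or covariance matrix. We remove this requirement. For uniformly mixing MDPs, we give a polynomial-time natural policy gradient algorithm with regret $\tilde{\mathcal O}(\mathrm{poly}(d,t_{\rm mix})\sqrt T)$. For all weakly communicating MDPs, with no mixing assumption, we give a computationally inefficient algorithm with regret $\tilde{\mathcal O}(\sqrt T)$. Neither bound depends on the number of states.

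## 1 Introduction

In average reward reinforcement learning, an agent follows one trajectory of an unknown MDP and is compared with the best long-run reward rate. When the states are too numerous to tabulate, the usual tool is a policy gradient (PG) method. The usual structural assumption is compatible function approximation: advantage functions are linear in the score of the policy (Sutton et al. 1999).

Bai, Mondal, and Aggarwal (2024) proved $\tilde{\mathcal O}(T^{3/4})$ regret for parameterized PG in ergodic MDPs, up to an approximation term. Later work reached $\tilde{\mathcal O}(\sqrt T)$ (Ganesh, Mondal, and Aggarwal 2025) and treated unichain MDPs (Ganesh and Aggarwal 2025).

These bounds are polynomial in $1/\mu_F$, where $\mu_F$ bounds the Fisher information of every parameterized policy from below. This assumes away the exploration problem. Consider a chain of $n$ states in which a wrong action, or a random reset of probability $1/n$, returns the agent to the start. The dimension and mixing time are $\mathcal O(n)$, but $1/\mu_F$ and the hitting time are exponential in $n$.

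We ask whether compatibility yields $\sqrt T$ regret when the learner must explore. We also take up the question, raised by Bai et al., of replacing ergodicity by weak communication.

### 1.1 Challenges and Contribution

Suppose that every stationary policy has a linear advantage function. We prove two results.

- **Theorem 2.** If every policy mixes in time $t_{\rm mix}$, a polynomial-time natural PG algorithm has regret $\tilde{\mathcal O}(\mathrm{poly}(d,t_{\rm mix})\sqrt T)$. It needs no irreducibility, Fisher non-degeneracy, simulator or optimization oracle.
- **Theorem 3.** Regret $\tilde{\mathcal O}(\sqrt T)$ is achievable in every weakly communicating MDP. The bound is $\tilde{\mathcal O}(d^{9/2}(1+\mathrm{sp}(V^*))\sqrt{DT})$ when the diameter is $D$. The factor $\sqrt D$ disappears if the action values themselves are linear.

The main obstacle is that compatibility concerns the true reward, whereas exploration uses a bonus. We show that a bonus remains compatible if it is supported on the states where the choice of action matters. These states are determined by an unknown subspace $U$.

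Our main idea is to sample vectors close to $U$ without learning $U$. We forecast the feature of an earlier action from a later state, using a forecaster calibrated against its own output. Calibration forces many forecasts close to $U$, and each such forecast identifies states that can safely carry a bonus. This step needs only a *relative* accuracy that does not depend on the target error $\epsilon$. Exploration therefore costs $\tilde{\mathcal O}(\epsilon^{-2})$ samples, and action elimination turns this into $\sqrt T$ regret.

Our assumption is stronger than that of Bai et al. in other respects. The features are fixed, and compatibility is exact and holds for all stationary policies. The polynomial in Theorem 2 also has a large degree.

## 2 Related Works

| Algorithm | Regret | Structure | Mixing needed | Coverage needed | Efficient |
|---|---|---|---|---|---|
| FOPO (Wei et al. 2021) | $\sqrt T$ | Linear MDP | No | No | No |
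| Hong and Tewari (2025) | $\sqrt T$ | Linear MDP | No | No | Yes |
| Politex (Abbasi-Yadkori et al. 2019) | $T^{3/4}$ | Linear $Q^\pi$ | Yes | Yes | Yes |
| MDP-EXP2 (Wei et al. 2021) | $\sqrt T$ | Linear $Q^\pi$ | Yes | Yes | Yes |
| Bai et al. (2024) | $T^{3/4}$ | General policy | Yes | Yes | Yes |
| Ganesh et al. (2025) | $\sqrt T$ | General policy | Yes | Yes | Yes |
| **Theorem 2** | $\sqrt T$ | Linear $A^\pi$ | Yes | **No** | **Yes** |
| **Theorem 3** | $\sqrt T$ | Linear $A^\pi$ | **No** | **No** | No |

*Table 1: Average reward regret, omitting logarithms and approximation terms. Coverage means a lower bound on a Fisher or covariance matrix. The rate $\sqrt T$ is optimal already for bandits.*

Exploration with linear $Q^\pi$ has been studied in episodic MDPs, whose states are arranged in layers. Weisz, György, and Szepesvári (2023) obtained polynomial sample complexity with an inefficient algorithm and asked about polynomial time. Mhammedi (2024) used a cost-sensitive classification oracle and posed the removal of layering as an open problem. Efficient algorithms are known for deterministic transitions (Ke, Zhang, and Wang 2026), for offline data with concentrability (Zheng 2026), and under the different assumption of Bellman completeness (Fan 2026). Lee, Ryu, and Aggarwal (2026) analyze PG on one trajectory of a tabular weakly communicating MDP, with bounds involving a covering time.

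Our work is closest to Weisz et al. Lemma 1 is a stationary counterpart of their admissibility lemma. Testing against outer products of feature differences, and bounding how often the relevant directions can change, also come from that paper.

We further borrow policy covers (Agarwal et al. 2020), backward prediction (Misra et al. 2020), and a reweighting modeled on $\ell_1$ Lewis weights (Cohen and Peng 2015). The forecaster is an instance of defensive forecasting (Vovk, Takemura, and Shafer 2005), in the variational inequality form of Farina and Perdomo (2026). Theorem 3 uses optimistic elimination as in Jiang et al. (2017), with the advantage-corrected rewards of Robins (2004).

## 3 Formulation

The MDP has a finite but arbitrarily large state space $\mathcal S$, $A\ge2$ actions, rewards $r(s,a)\in[0,1]$ and transition kernel $P$. The learner is never reset. At state $s$ it sees features $\phi(s,a)\in\mathbb R^d$ for all $a$.

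Policies are stationary and may be randomized. We write $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$, $PV(s,a)=\sum_{s'}P(s'|s,a)V(s')$ and $\mathrm{sp}(V)=\max V-\min V$.

**Assumption 1.** The MDP is weakly communicating. That is, it has a closed set of mutually reachable states, and all other states are transient under every policy.

The optimality equation $Q^*=r-J^*+PV^*$, $V^*(s)=\max_aQ^*(s,a)$ then has a solution with constant $J^*$ (Puterman 1994). Fix any solution, and define

$$\Delta(s,a)=V^*(s)-Q^*(s,a),\qquad \mathrm{Reg}_T=\sum_{t=0}^{T-1}\big(J^*-r(s_t,a_t)\big).$$

Every policy with full support has a single recurrent class. Let $\pi$ be any policy with a single recurrent class, and let $d^\pi$ be its stationary distribution. For a reward function $g$, the equations

$$Q^\pi_g=g-J^\pi_g+PV^\pi_g,\qquad V^\pi_g(s)=Q^\pi_g(s,\pi)$$

determine $J_g^\pi$, and determine $V_g^\pi$ up to a constant. Put $A^\pi_g=Q^\pi_g-V^\pi_g$, and omit the subscript when $g=r$. The performance difference identity is

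$$J^{\pi'}_g-J^\pi_g=\mathbf E_{s\sim d^{\pi'}}\big[A^\pi_g(s,\pi')\big].\tag{1}$$

Scale the features so that $\|\phi(s,a)-\phi(s,a')\|\le1$, and let $\mathcal W$ be the span of these differences. On $\mathcal W$ we have the norm

$$[w]=\max_{s,a,a'}|\langle w,\phi(s,a)-\phi(s,a')\rangle|.$$

Let $B\ge1$ satisfy $\|w\|\le B[w]$ on $\mathcal W$. Only $\log B$ enters our bounds. It depends on the features alone, and for rational features it is polynomial in $d$ and the bit length of an entry.

A function $q(s,a)$ *has weight* $w\in\mathcal W$ if $q(s,a)-\langle w,\phi(s,a)\rangle$ does not depend on $a$. Such a weight is unique.

**Assumption 2.** For every policy $\pi$ with full support, $Q^\pi$ has a weight $w^\pi$.

**Remark 1.** For $\pi_\theta\propto\exp\langle\theta,\phi\rangle$, this says that $A^{\pi_\theta}=\langle w^{\pi_\theta},\nabla_\theta\log\pi_\theta\rangle$. The assumption holds whenever all $Q^\pi$ are linear. It also holds if $r(s,a)=r_0(s)+\langle\phi(s,a),\vartheta\rangle$ and $P(\cdot|s,a)=P_0(\cdot|s)+\langle\phi(s,a),\mu(\cdot)\rangle$, with $r_0$ and $P_0$ arbitrary.

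**Definition 1.** Let $U$ be the span of the weights $w^\pi$. A state $s$ is *decisive* if $\langle u,\phi(s,\cdot)\rangle$ is non-constant for some $u\in U$. Let $\mathcal D$ be the set of decisive states.

The learner knows neither $U$ nor $\mathcal D$.

**Lemma 1.** Let Assumptions 1 and 2 hold.

(a) Suppose that $\pi$ has a single recurrent class, and that $g$ is either $r$ or a state function vanishing outside $\mathcal D$. Then $Q^\pi_g$ has a weight $w^\pi_g\in U$.

(b) $Q^*$ has a weight $w^*\in U$.

Until Section 6.1 we also make the following assumption, which implies Assumption 1.

**Assumption 3.** There is an integer $\tau=t_{\rm mix}$ such that every policy $\pi$ has a stationary distribution $d^\pi$ with $\|(P^\pi)^\tau(s,\cdot)-d^\pi\|_{\rm TV}\le1/4$ for all $s$.

Any two initial distributions are then within total variation $2^{-\lfloor t/\tau\rfloor}$ after $t$ steps of a policy. Hence, for $g$ with values in $[0,1]$,

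$$\mathrm{sp}(V^\pi_g)\le2\tau,\qquad |Q^\pi_g(s,a)-Q^\pi_g(s,a')|\le3\tau.\tag{2}$$

The algorithms know $T$ and upper bounds on the parameters in their guarantees.

## 4 Algorithm

For a sufficiently large absolute constant $C$, set

$$\iota=\lceil C\log(ABT)\rceil,\quad N=\tau\iota,\quad k=d\iota,\quad R=2kN,\quad \lambda=(BT^2)^{-2},\quad \zeta=R^{-15}.$$

Epoch $\ell=0,1,\ldots$ has accuracy $\epsilon=2^{-\ell}$, sample size $n=R^{34}\epsilon^{-2}$ and length $H_\ell=6R^6n$.

Each state has a set $\mathcal A(s)$ of active actions, initially all of them. Within an epoch, all policies and all maxima over actions are restricted to $\mathcal A(s)$. Let $\pi_0$ be uniform on $\mathcal A(s)$, and put $\psi(s,a)=\phi(s,a)-\phi(s,\pi_0)$.

The epoch maintains a matrix $\Sigma$, which defines

$$z(s,a)=\Sigma^{-1/2}\psi(s,a),\qquad b(s)=\max_a\|z(s,a)\|,\qquad \bar b=\min(b,1),\qquad K=\{s:b(s)\le1\}.$$

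Let $a(s)$ attain $b(s)$, and let $c=\bar b/b^2$, with $c=0$ where $b=0$. Note that $cb\le1$.

**Scripts.** A *script* runs a policy, possibly chosen at random, for $N$ steps. It may then take further actions, and it stops at a state. To *test* a script, run it $n$ times, obtaining states $s_1,\ldots,s_n$, and form

$$\hat F=\frac1{\epsilon n}\sum_{t=1}^nc(s_t)\,\psi(s_t,a(s_t))\,\psi(s_t,a(s_t))^\top.$$

The script passes if $\frac1n\sum_t\bar b(s_t)\ge\epsilon$.

**The cover.** The *cover* has $k$ slots. To insert a passing script in an empty slot $i$, store it with the current functions $a_i=a(\cdot)$ and $c_i=c(\cdot)$, and then add $\hat F$ to $\Sigma$. An empty slot has $c_i=0$, an arbitrary $a_i$, and the script that only runs $\pi_0$.

**Probes.** A *probe with policy $\pi$* draws a slot $i$, a sign $\sigma$ and a delay $j\in\{0,\ldots,N-1\}$, uniformly and independently. It runs script $i$ to a state $s$. There it plays $a_i(s)$ if $\sigma=1$, and an action from $\pi_0$ otherwise. Afterwards it follows $\pi$. It returns the state-action pair $(s',a')$ occurring $j$ steps after $s$, together with

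$$y=\sigma\,c_i(s)\,z(s,a_i(s)).$$

Since $\Sigma$ only grows, $\|y\|\le1$.

> **Algorithm 1: One epoch**
>
> 1. Set $\Sigma=\lambda I$ and empty the cover.
> 2. Repeat the following *trial* $R^5$ times.
>    - Obtain $m$ from Algorithm 3.
>    - Run Algorithm 2 with the reward $g_m(s)=\bar b(s)\,\mathbf 1\{\max_a|\langle m,z(s,a)\rangle|>R^{-5}b(s)\}$.
>    - Test three scripts: (i) run $\pi_0$; (ii) run a probe with $\pi_0$ from the present cover, stopping at $s'$; (iii) run a uniformly chosen iterate of Algorithm 2.
>    - Insert the first script that passes, if any.
> 3. Run Algorithm 2 with the reward $r$ to obtain $\hat v$. Play $\pi_0$ until the epoch ends.
> 4. For later epochs, keep $a\in\mathcal A(s)$ if and only if $\max_{a'}\langle\hat v,z(s,a')-z(s,a)\rangle\le2R^8b(s)$.

The sets $\mathcal A(s)$ are computed on demand from the stored pairs $(\hat v,\Sigma)$.

> **Algorithm 2: Natural policy gradient for a reward $g$**
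>
> 1. Set $\theta_1=0$. For $t=1,\ldots,n$:
>    - Let $\pi_t(a|s)\propto\exp(\langle\theta_t,z(s,a)\rangle/b(s))$ if $0<b(s)\le1$, and let $\pi_t=\pi_0$ elsewhere.
>    - Probe with $\pi_t$ and set $\theta_{t+1}=\theta_t+n^{-1/2}\,y\,g(s',a')$.
> 2. Return the iterates $\pi_1,\ldots,\pi_n$ and $\hat v=R\theta_{n+1}/(\epsilon\sqrt n)$.

For the forecaster, let $p_s$ be the design of Lemma 8(b) for the vectors $z(s,\cdot)$. Define

$$\Gamma(s)=b(s)^{-2}\sum_ap_s(a)z(s,a)z(s,a)^\top,\qquad \Phi(s,m)=\bar b(s)\,\mathrm{vec}\,\Gamma(s)\otimes(1,m),$$

with $\Gamma=0$ where $b=0$. Then $\mathrm{tr}\,\Gamma\le1$ and $z(s,a)z(s,a)^\top\preceq2d\,b(s)^2\Gamma(s)$.

> **Algorithm 3: Backward forecast**
>
> 1. Make $n$ probes with $\pi_0$, obtaining $(y_t,s'_t)$. Set $Z_0=0$.
> 2. For $t=1,\ldots,n$:
>    - Starting from $u=0$, iterate $u\leftarrow\mathrm{Proj}\big(u+Z_{t-1}\Phi(s'_t,u)/(4n^2)\big)$, projecting onto the unit ball.
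>    - Draw $m_t$ uniformly from the first $n^2$ iterates.
>    - Set $Z_t=Z_{t-1}+(y_t-m_t)\Phi(s'_t,m_t)^\top$.
> 3. Return $m_t$ with probability proportional to $\bar b(s'_t)$, or return $0$ if these numbers all vanish.

**Two conventions.** First, the probabilistic claims below concern epochs that finish by time $T$, so that $T\ge R^{40}\epsilon^{-2}$. Second, after the first $N$ steps of a script, the state is within total variation $T^{-3}$ of stationarity, whatever the past. We treat it as an exact, fresh stationary draw. By coupling, this changes probabilities by at most $T^{-2}$ in total.

**Lemma 2.** An epoch makes at most $k$ insertions, and steps 1–3 fit within $H_\ell$ time steps. With probability $1-\mathcal O(T^{-2})$, the following holds throughout the epoch. For every policy $\pi$ and every $g$ with values in $[0,1]$ such that $Q^\pi_g$ has a weight $w$, a probe with $\pi$ satisfies

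$$\Big\|\frac R\epsilon\,\mathbf E[y\,g(s',a')]-\Sigma^{1/2}w\Big\|\le\zeta.\tag{3}$$

We call the cover *accurate* when (3) holds for all such $\pi$ and $g$.

## 5 Global Convergence Analysis

For a nonnegative state function $g$, let $\|g\|_\star=\max_\pi J^\pi_g$. Our first result controls Algorithm 2 state by state. The bound is two-sided, which is needed to locate $w^*$.

**Lemma 3.** Let the cover be accurate, and let $g$ be as in Lemma 1(a), with values in $[0,1]$. For the iterates of Algorithm 2, put

$$\rho(s)=\max_a\frac1n\sum_tA^{\pi_t}_g(s,a),\qquad \mathcal X=\{s\in K:|\rho(s)|>3\zeta b(s)\}.$$

Then $|\rho|\le3\tau\mathbf 1_{\mathcal D}$. With probability at least $1-T^{-3}$,

$$\|\mathbf 1_{\mathcal X}\|_\star\le T^{-2}\qquad\text{and}\qquad\Big\|\hat v-\frac1n\sum_t\Sigma^{1/2}w^{\pi_t}_g\Big\|\le2\zeta.$$

Let $\Pi$ be the orthogonal projection onto $\Sigma^{1/2}U$, and let $\omega(s)=\bar b(s)\,\mathrm{tr}(\Pi\Gamma(s))$. Outside $\mathcal D$ we have $\Pi z=0$, so $0\le\omega\le\bar b\mathbf 1_{\mathcal D}$. Although the forecaster knows neither $\Pi$ nor $\omega$, its forecasts respect them.

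**Lemma 4.** Let the cover be accurate, and let $(y,s',m)=(y_t,s'_t,m_t)$ for a uniformly random round $t$ of Algorithm 3. Then

$$\|\mathbf E[\omega(s')(y-m)]\|\le\zeta\epsilon/R,\qquad \mathbf E\big[\omega(s')\|m-\Pi m\|^2\big]\le\zeta\epsilon.$$

Call a policy *cautious* if it equals $\pi_0$ outside $K$. The uncertainty that remains to be explored is

$$\mathcal E=\max_{\pi\text{ cautious}}J^\pi_{\bar b\mathbf 1_{\mathcal D}}.$$

**Lemma 5.** If the cover is accurate and $\mathcal E>4R^4\epsilon$, then a trial makes an insertion with probability at least $1/(8R^4)$.

This probability does not shrink with $\epsilon$, so the same number of trials suffices in every epoch.

**Theorem 1.** Let Assumptions 2 and 3 hold. Suppose that every action with $\Delta(s,a)=0$ is active at the start of an epoch. With probability $1-\mathcal O(T^{-2})$, at the end of the epoch,

$$\|\bar b\mathbf 1_{\mathcal D}\|_\star\le R^5\epsilon,\qquad\|\hat v-\Sigma^{1/2}w^*\|\le R^8.$$

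On this event all optimal actions stay active, and every action that stays active satisfies $\Delta(s,a)\le4R^8\,\bar b(s)\mathbf 1_{\mathcal D}(s)$.

## 6 Regret Analysis

By Theorem 1, all behavior in the next epoch, including its exploration, is nearly optimal.

**Theorem 2.** Under Assumptions 2 and 3, running Algorithm 1 in successive epochs gives

$$\mathbf E[\mathrm{Reg}_T]=\mathcal O\big(R^{33}\sqrt T\big),\qquad R=\mathcal O\big(d\,t_{\rm mix}\log^2(ABT)\big).$$

The algorithm uses $\mathrm{poly}(d,A,T,t_{\rm mix},\log B)$ real arithmetic operations.

**Remark 2.** Episodic MDPs of horizon $H\ge2$ are a special case. Place the features of each layer in separate coordinates. Between episodes, simulate a zero-reward waiting state that is left with probability $1/H$. The resulting MDP has $t_{\rm mix}=\mathcal O(H)$ and the same advantage functions. The proof of Theorem 2 bounds the expected sum of the gaps $\Delta$, which is the episodic regret. Thus exact linear $Q^\pi$-realizability permits square-root regret in polynomial time.

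### 6.1 Weakly Communicating MDPs

We now drop Assumption 3.

**Definition 2.** Let $\kappa\ge1$ satisfy $\mathrm{sp}(V)\le\kappa\max_{s,a}|V(s)-PV(s,a)|$ for every $V$.

Such a $\kappa$ exists under Assumption 1, because both sides are norms on functions modulo constants. Summing $V-PV$ along a fastest route between two states shows that the diameter is a valid choice. By (2), so is four times the mixing time of any *one* policy.

Let $\Lambda\ge1+\mathrm{sp}(V^*)$, so that $[w^*]\le\Lambda$. All actions are now active. Fix a $1/T$-net of the ball of radius $B\Lambda$ in $\mathbb R^d$, of size at most $(3B\Lambda T)^d$. Let $\pi_w$ be a fixed deterministic greedy policy for the net point nearest to $w$, and let $\mathcal P$ be the finite set of these policies.

For a time interval $I$, define

$$Y_{I,\pi}=\frac1{\sqrt{|I|}}\sum_{t\in I}\psi(s_t,\pi),$$

$$E_I(w,J)=\frac1{\sqrt{|I|}}\sum_{t\in I}\Big(J-r(s_t,a_t)-\langle w,\psi(s_t,\pi_w)-\psi(s_t,a_t)\rangle\Big).$$

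In this subsection and its proofs, $\iota=\lceil C\log(2B\Lambda T)\rceil$ and

$$\beta=(d+2)\Lambda\sqrt{\kappa d\iota},\quad\beta'=2\beta\sqrt{d\iota},\quad p=d\iota(d+1)+d+2,\quad\gamma=4\beta'\sqrt{p\iota}.$$

> **Algorithm 4: Optimism with a rank test**
>
> In each epoch:
>
> 1. Call $(w,J)$, with $\|w\|\le B\Lambda$ and $J\in\{0,1/T,\ldots,1\}$, *feasible* if both conditions hold:
>    - $|E_I(w,J)|\le\beta$ for every earlier epoch $I$.
>    - The matrix $(\langle w,Y_{I,\pi}\rangle)$, indexed by earlier epochs $I$ and $\pi\in\mathcal P$, is entrywise within $\beta$ of a matrix of rank at most $d+1$.
> 2. Choose a feasible pair with the largest $J$, or any pair if none is feasible.
> 3. Play $\pi_w$ until the current epoch $I$ satisfies $E_I(w,J)\ge\gamma$.

Say that *action values are linear* if, for every full-support $\pi$, there is $w\in\mathbb R^d$ such that $Q^\pi-\langle w,\phi\rangle$ is constant. In that case we set $\kappa=2$, whether or not Definition 2 holds with this value.

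**Lemma 6.** With probability at least $1-1/T$, the pair $(w^*,\lceil TJ^*\rceil/T)$ is always feasible.

**Lemma 7.** Suppose that $\beta'\le\sqrt T$ and that a feasible pair always exists. Then Algorithm 4 has $\mathcal O(d^3\iota^3)$ epochs.

**Theorem 3.** Under Assumptions 1 and 2, with probability at least $1-1/T$, Algorithm 4 has

$$\mathrm{Reg}_T=\mathcal O\big(d^{9/2}\Lambda\sqrt{\kappa T}\,\log^{7/2}(2B\Lambda T)\big).$$

If action values are linear, the bound is $\tilde{\mathcal O}(d^{9/2}\Lambda\sqrt T)$, with no dependence on a diameter or mixing time.

## 7 Conclusion

Exact compatibility for all stationary policies suffices for $\sqrt T$ regret along one trajectory of any weakly communicating MDP. Under uniform mixing, a natural PG algorithm attains this rate in polynomial time without a coverage assumption. We have not obtained polynomial time and weak communication together. Approximate compatibility, score features that vary with the parameter, and the optimal dependence on $d$ and $t_{\rm mix}$ also remain open.

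## References

- Abbasi-Yadkori, Bartlett, Bhatia, Lazic, Szepesvári, Weisz (2019). Politex: Regret bounds for policy iteration using expert prediction. ICML.
- Agarwal, Henaff, Kakade, Sun (2020). PC-PG: Policy cover directed exploration for provable policy gradient learning. NeurIPS.
- Awerbuch, Kleinberg (2008). Online linear optimization and adaptive routing. JCSS.
- Bai, Mondal, Aggarwal (2024). Regret analysis of policy gradient algorithm for infinite horizon average reward Markov decision processes. AAAI.
- Cohen, Peng (2015). $\ell_p$ row sampling by Lewis weights. STOC.
- Fan (2026). Computationally efficient reinforcement learning under linear Bellman completeness. arXiv:2612.08768.
- Farina, Perdomo (2026). Defensive generation. arXiv:2602.21390.
- Ganesh, Aggarwal (2025). Regret analysis of average-reward unichain MDPs via an actor-critic approach. NeurIPS.
- Ganesh, Mondal, Aggarwal (2025). Order-optimal regret with novel policy gradient approaches in infinite-horizon average reward MDPs. AISTATS.
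- Gofer, Mansour (2016). Lower bounds on individual sequence regret. Machine Learning.
- Hong, Tewari (2025). A computationally efficient algorithm for infinite-horizon average-reward linear MDPs. ICML.
- Jiang, Krishnamurthy, Agarwal, Langford, Schapire (2017). Contextual decision processes with low Bellman rank are PAC-learnable. ICML.
- Ke, Zhang, Wang (2026). Frozen policy iteration. arXiv:2603.00716.
- Khachiyan (1996). Rounding of polytopes in the real number model of computation. Mathematics of Operations Research.
- Lee, Ryu, Aggarwal (2026). Learning policy from a single trajectory in average-reward Markov decision process. arXiv:2606.16729.
- Mhammedi (2024). Sample and oracle efficient reinforcement learning for MDPs with linearly-realizable value functions. arXiv:2409.04840.
- Misra, Henaff, Krishnamurthy, Langford (2020). Kinematic state abstraction and provably efficient rich-observation reinforcement learning. ICML.
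- Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. Annals of Probability.
- Puterman (1994). *Markov Decision Processes*. Wiley.
- Robins (2004). Optimal structural nested models for optimal sequential decisions. Second Seattle Symposium in Biostatistics.
- Sutton, McAllester, Singh, Mansour (1999). Policy gradient methods for reinforcement learning with function approximation. NeurIPS.
- Vovk, Takemura, Shafer (2005). Defensive forecasting. AISTATS.
- Wei, Jafarnia-Jahromi, Luo, Jain (2021). Learning infinite-horizon average-reward MDPs with linear function approximation. AISTATS.
- Weisz, György, Szepesvári (2023). Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. arXiv:2310.07811.
- Zheng (2026). Computationally efficient offline policy optimization with all-policy linear realizability. arXiv:2611.11423.
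- Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. ICML.

## A Proofs for the Sections of Formulation and Algorithm

### A.1 Proof of Lemma 1

**(a)** Normalize value functions to vanish at a fixed state. On policies with a single recurrent class, $(J^\pi_g,V^\pi_g)$ solves a nonsingular linear system. It is therefore continuous and rational in $\pi$, and linear in $g$. Functions with a weight in $U$ form a closed subspace, and full-support policies are dense. This proves the claim for $g=r$.

For full-support $\pi$ and $\pi'$, put $h(s)=A^\pi(s,\pi')$. Subtracting their Bellman equations gives $V^{\pi'}-V^\pi=V^{\pi'}_h$, and hence

$$Q^{\pi'}-Q^\pi=PV^{\pi'}_h-J^{\pi'}_h.\tag{4}$$

Fix $s\in\mathcal D$. Some full-support $\pi$ has non-constant $Q^\pi(s,\cdot)$. By rationality, such policies are dense. For each of them, an arbitrarily small change at $s$ alone gives a policy $\pi'$ with $h=\alpha\mathbf 1_s$ and $\alpha\ne0$.

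By (4), $Q^{\pi'}_{\mathbf 1_s}$ has weight $(w^{\pi'}-w^\pi)/\alpha\in U$. The policies $\pi'$ obtained in this way are dense, so continuity and linearity finish the proof.

**(b)** Let $\pi_0$ be uniform over all actions, and put $h=V^*-Q^*(\cdot,\pi_0)\ge0$. Split it as $h_1=h\mathbf 1_{\mathcal D}$ and $h_2=h-h_1$. Up to a constant,

$$V^*=V^{\pi_0}+V^{\pi_0}_{h_1}+v,\qquad v=V^{\pi_0}_{h_2}.$$

By (a), it suffices to show that $v$ is constant. Write $j=J^{\pi_0}_{h_2}$.

For $s\notin\mathcal D$, part (a) shows that $Q^*(s,a)-Pv(s,a)$ does not depend on $a$. Thus $h_2(s)=\max_aPv(s,a)-Pv(s,\pi_0)$, which gives $v(s)+j=\max_aPv(s,a)$. For $s\in\mathcal D$ we have $v(s)+j=Pv(s,\pi_0)$.

So $v+j=P^\pi v$ for some policy $\pi$. Evaluating at a maximum and at a minimum of $v$ gives $j=0$. Since $h_2\ge0$, it vanishes on the recurrent class of $\pi_0$, and $v$ is constant there. Every policy reaches that class almost surely, so $v=P^\pi v$ is constant everywhere. ∎

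### A.2 Proof of Lemma 2

An inserted matrix has $\mathrm{tr}(\Sigma^{-1}\hat F)\ge1$, so each insertion at least doubles $\det\Sigma$. At the action $a(s)$ we have $c\|\psi\|^2\le\|\psi\|^2/b\le\|\Sigma\|^{1/2}$. An insertion therefore increases $\|\Sigma\|^{1/2}$ by at most $1/(2\epsilon)$.

After $j\le T$ insertions, $\|\Sigma\|^{1/2}\le2T^2$. Hence $2^j\le(2BT^4)^{2d}$, and so $j\le k$.

By induction, the $j$th inserted script takes at most $(j+1)N$ steps. Every script and probe thus takes at most $(k+2)N\le R$ steps. A trial makes $5n$ such runs, so the epoch needs at most $5R^6n+Rn\le H_\ell$ steps.

To prove (3), let $F_i$ be the population version of the matrix $\hat F_i$ in slot $i$. Both are zero for an empty slot. The expected $N$-step return from $(s,a)$ is $Q^\pi_g(s,a)+NJ^\pi_g-\mathbf E V^\pi_g(s_N)$. Its last term varies with $a$ by at most $2\tau T^{-3}$. Averaging over the slot, sign and delay gives

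$$\Big\|\frac R\epsilon\mathbf E[yg]-\Sigma^{-1/2}\sum_iF_iw\Big\|\le\frac{2k\tau}{\epsilon T^3}\le\frac\zeta4.$$

Since $\Sigma=\lambda I+\sum_i\hat F_i$,

$$\Sigma^{1/2}w-\Sigma^{-1/2}\sum_iF_iw=\lambda\Sigma^{-1/2}w+\sum_i\Sigma^{-1/2}(\hat F_i-F_i)w.$$

By (2), $[w]\le3\tau$. The first term on the right has norm at most $3\tau B\sqrt\lambda\le\zeta/4$.

For the second term, Lemma 8(a) gives a basis $(e_l)$ of $\mathcal W$ with $[e_l]\le1$, in which every $w$ has coordinates bounded by $[w]$. In any test, the vectors $c\,z\,\langle\psi,e_l\rangle$ have norm at most one. By Lemma 8(c) and a union bound, with probability $1-\mathcal O(T^{-2})$, all tests and all $l$ satisfy

$$\|\Sigma^{-1/2}(\hat F-F)e_l\|\le\epsilon^{-1}\sqrt{\iota/n}=\sqrt\iota\,R^{-17}.$$

This remains true as $\Sigma$ grows. The second term therefore has norm at most $3\tau dk\sqrt\iota\,R^{-17}\le\zeta/2$. ∎

## B Proofs for the Section of Global Convergence Analysis

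### B.1 Proof of Lemma 3

Lemma 1 and (2) give $|\rho|\le3\tau\mathbf 1_{\mathcal D}$. Also, $\rho(s)=0$ if $b(s)=0$.

Fix $s$ with $0<b(s)\le1$. Let $v_t$ be the vector $y\,g(s',a')$ of iteration $t$, and put $q_t(a)=\langle v_t,z(s,a)\rangle/b(s)\in[-1,1]$. At $s$, the algorithm runs exponential weights on $(q_t)$. By Lemma 8(d),

$$0\le\max_a\sum_t\big(q_t(a)-q_t(\pi_t)\big)\le\sqrt n\,(\log A+1/2).$$

Let $\mathbf E_t$ denote expectation given the earlier iterations. By Azuma's inequality and a union bound over actions, with probability at least $1-T^{-6}$,

$$\Big|\max_a\sum_t\mathbf E_t[q_t(a)-q_t(\pi_t)]\Big|\le\iota\sqrt n.$$

By (3), $\frac R\epsilon b(s)\,\mathbf E_t[q_t(a)-q_t(\pi_t)]$ is within $2\zeta b(s)$ of $A^{\pi_t}_g(s,a)$. Since $R\iota/(\epsilon\sqrt n)\le\zeta$, we obtain $\Pr(s\in\mathcal X)\le T^{-6}$.

For $s\in\mathcal D$, identity (1) and Lemma 1 give

$$d^\pi(s)=d^{\pi_0}(s)+\big\langle w^{\pi_0}_{\mathbf 1_s},\mathbf E_{d^\pi}\psi(\cdot,\pi)\big\rangle.$$

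The restrictions of the distributions $d^\pi$ to $\mathcal D$ therefore span at most $d+1$ dimensions. By Lemma 8(a), they are all dominated by the sum of at most $d+1$ fixed ones. As $\mathcal X\subseteq\mathcal D$, we get $\mathbf E\|\mathbf 1_{\mathcal X}\|_\star\le(d+1)T^{-6}$. Markov's inequality gives the first claim.

Finally, $\hat v=\frac R{\epsilon n}\sum_tv_t$. The second claim follows from (3) and Lemma 8(c). ∎

### B.2 Proof of Lemma 4

On the unit ball, $\|\Phi\|\le\sqrt2$. Hence $\|Z_{t-1}\|_F\le2\sqrt2\,n$ and $\|Z_{t-1}\Phi\|\le4n$. By Lemma 8(e), averaging over the draw of $m_t$ gives

$$\mathbf E\,\langle y_t-m_t,Z_{t-1}\Phi(s'_t,m_t)\rangle\le4.$$

Expanding the square yields $\mathbf E\|Z_t\|_F^2\le\mathbf E\|Z_{t-1}\|_F^2+16$. Thus $\|\mathbf EZ_n\|_F/n\le4/\sqrt n$. Contract the $\Gamma$ coordinates with $\Pi$, whose Frobenius norm is at most $\sqrt d$. This gives

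$$\big\|\mathbf E[\omega(s')(y-m)(1,m)^\top]\big\|_F\le4\sqrt{d/n}\le\zeta\epsilon/R,\tag{5}$$

which contains the first claim.

The probes are independent and identically distributed, and $m_t$ does not use $y_t$. Hence $(y,s')$ has the law of a probe, and $\mathbf E[m\mid y,s']=\bar m(s')$ for a function $\bar m$ with $\|\bar m\|\le1$.

Take a unit vector $v$ orthogonal to $\Sigma^{1/2}U$. The function $g=\omega\,\langle v,\bar m\rangle$ vanishes outside $\mathcal D$, so $w^{\pi_0}_g\in U$. Applying (3) to its positive and negative parts gives

$$\mathbf E[\omega\langle v,m\rangle\langle v,y\rangle]=\langle v,\mathbf E[y\,g(s')]\rangle\le2\zeta\epsilon/R.$$

Together with (5), this yields $\mathbf E[\omega\langle v,m\rangle^2]\le3\zeta\epsilon/R$. Sum over an orthonormal basis of such vectors $v$, and use $3d\le R$. ∎

### B.3 Proof of Lemma 5

By Hoeffding's inequality, a script with $\mathbf E\bar b\ge2\epsilon$ passes with probability at least $1-T^{-3}$. In view of scripts (i) and (ii), we may assume that

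$$J^{\pi_0}_{\bar b}\le2\epsilon\qquad\text{and}\qquad\mathbf E\,\bar b(s')\le2\epsilon\ \text{ for a probe with }\pi_0.\tag{6}$$

Let $\pi$ be a cautious policy attaining $\mathcal E$, and put $x=\Pi\,\mathbf E_{d^\pi}z(\cdot,\pi)$. For state functions $g$ vanishing outside $\mathcal D$, identity (1) reads

$$J^\pi_g=J^{\pi_0}_g+\langle x,\Sigma^{1/2}w^{\pi_0}_g\rangle.\tag{7}$$

**Step 1: $\omega$ carries a fixed share of $\mathcal E$.** For $g=\bar b\mathbf 1_{\mathcal D}$, (3) and (6) give $\|\Sigma^{1/2}w^{\pi_0}_g\|\le3R$. Then (7) gives $\mathcal E\le2\epsilon+3R\|x\|$, so $\|x\|\ge\mathcal E/(4R)$.

The vector $\Pi z(s,\pi)$ vanishes outside $K\cap\mathcal D$. On that set its norm is at most $\bar b$. By the design property of $\Gamma$, it is also at most $\sqrt{2d\,\bar b\,\omega}$. Cauchy–Schwarz gives

$$\|x\|\le\mathcal E,\qquad\|x\|^2\le2d\,\mathcal E\,J^\pi_\omega.$$

Since $R\ge128d$, it follows that $J^\pi_\omega\ge\mathcal E/(32dR^2)\ge4\mathcal E/R^3$.

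**Step 2: useful forecasts are frequent.** Let $(y,s',m)$ be as in Lemma 4. Combining (7), (6), (3) and the first claim of that lemma,

$$\frac R\epsilon\,\mathbf E[\omega\langle x,m\rangle]\ge J^\pi_\omega-2\epsilon-2\zeta\mathcal E\ge\frac{3\mathcal E}{R^3}.$$

Because $\mathbf E\omega\le2\epsilon$ and $\langle x,m\rangle\le\mathcal E$, this implies

$$\mathbf E\big[\omega\,\mathbf 1\{\langle x,m\rangle\ge\mathcal E/R^4\}\big]\ge\epsilon/R^4.$$

The second claim of Lemma 4 and Markov's inequality give

$$\mathbf E\big[\omega\,\mathbf 1\{\|m-\Pi m\|>R^{-5}\}\big]\le\epsilon/R^5.$$

Call $m$ *good* if $\langle x,m\rangle\ge\mathcal E/R^4$ and $\|m-\Pi m\|\le R^{-5}$. As $\bar b\ge\omega$, we have $\mathbf E[\bar b(s')\mathbf 1\{m\text{ good}\}]\ge\epsilon/(2R^4)$.

By (6), $\sum_t\bar b(s'_t)\le3\epsilon n$ except with probability $T^{-3}$. Algorithm 3 therefore returns a good vector with probability at least

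$$\frac{\epsilon/(2R^4)-T^{-3}}{3\epsilon}\ge\frac1{7R^4}.$$

**Step 3: a good forecast leads to an insertion.** Fix a good $m$. Outside $\mathcal D$ we have $\Pi z=0$, so $|\langle m,z\rangle|\le R^{-5}b$. Thus $g_m$ vanishes outside $\mathcal D$, and Lemma 3 applies to it.

On $K$, considering the two cases in the definition of $g_m$ shows that $|\langle\Pi m,z\rangle|\le g_m+2R^{-5}b$. Hence

$$\mathcal E/R^4\le\langle x,m\rangle\le J^\pi_{g_m}+2R^{-5}\mathcal E.$$

The iterates $\pi_t$ agree with $\pi$ outside $K$. By (1) and Lemma 3, with probability at least $1-T^{-3}$,

$$\frac1n\sum_tJ^{\pi_t}_{g_m}\ge J^\pi_{g_m}-\mathbf E_{d^\pi}[\mathbf 1_K\,\rho]\ge(R^{-4}-2R^{-5}-3\zeta)\,\mathcal E-3\tau T^{-2}\ge2\epsilon.$$

Since $\bar b\ge g_m$, script (iii) then passes with probability at least $1-T^{-3}$. The overall probability of an insertion is at least $1/(8R^4)$. ∎

### B.4 Proof of Theorem 1

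**Exploration.** Suppose that every trial starts with an accurate cover and with $\mathcal E>4R^4\epsilon$. By Lemma 5, the conditional insertion probabilities then sum to at least $R/8\ge2k$. There are at most $k$ insertions, so by the Chernoff bound this event has probability at most $e^{-R/64}$. With Lemma 2, we conclude that $\mathcal E\le4R^4\epsilon$ at some trial, except with probability $\mathcal O(T^{-2})$.

At that trial, let $g=\bar b\mathbf 1_{\mathcal D}$. For any $\pi$, let $\pi'$ be the cautious policy that agrees with $\pi$ on $K$. The function $A^\pi_g(\cdot,\pi')$ is bounded by $3\tau$ and is supported on $\mathcal D\setminus K$, where $g=1$. By (1),

$$J^\pi_g\le(1+3\tau)J^{\pi'}_g\le16\tau R^4\epsilon\le R^5\epsilon.$$

Later insertions only decrease $\bar b$, so the first bound follows.

**Estimation.** Consider the final run of Algorithm 2, on the event of Lemma 3. Let $\bar Q,\bar V,\bar J,\bar w$ be the averages of $Q^{\pi_t},V^{\pi_t},J^{\pi_t},w^{\pi_t}$. Then $\rho=\max_a\bar Q-\bar V$.

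At each state, $\max_aQ^*-\max_a\bar Q$ lies between the least and greatest values of $Q^*-\bar Q$. It therefore equals $(Q^*-\bar Q)(s,\pi)$ for some policy $\pi$. Since the optimal actions are active, $u=V^*-\bar V$ satisfies

$$u=\rho-(J^*-\bar J)+P^\pi u.$$

Thus $u=V^\pi_\rho$ up to a constant, and $w^*-\bar w=w^\pi_\rho$.

The function $f=|\rho|/(3\tau)$ takes values in $[0,1]$ and is at most $\bar b\mathbf 1_{\mathcal D}+\mathbf 1_{\mathcal X}$. So $\|f\|_\star\le2R^5\epsilon$. By Lemma 9, a probe with $\pi$ has $\mathbf Ef(s')\le3R^6\epsilon$. Applying (3) to the positive and negative parts of $\rho/(3\tau)$ gives

$$\|\Sigma^{1/2}(w^*-\bar w)\|\le3\tau(3R^7+2\zeta).$$

Adding $\|\hat v-\Sigma^{1/2}\bar w\|\le2\zeta$ proves the second bound.

**Elimination.** Every estimated difference between two active actions at $s$ is now within $2R^8b(s)$ of the corresponding difference of $Q^*$. So optimal actions are kept, and kept actions have $\Delta\le4R^8b$. Lemma 1 and (2) also give $\Delta\le3\tau\mathbf 1_{\mathcal D}$. The last claim follows from these two bounds. ∎

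## C Proofs for the Section of Regret Analysis

### C.1 Proof of Theorem 2

Since $J^*-r=\Delta+PV^*-V^*$, telescoping gives

$$\mathbf E[\mathrm{Reg}_T]\le\mathbf E\sum_t\Delta(s_t,a_t)+2\tau.$$

The conclusion of Theorem 1 holds in all completed epochs with probability $1-\mathcal O(1/T)$. Steps after a failure therefore contribute $\mathcal O(\tau)$. Epoch $0$ contributes at most $3\tau\min(T,H_0)=\mathcal O(\tau R^{20}\sqrt T)$.

Let $H'_\ell\le H_\ell$ be the number of steps played in epoch $\ell\ge1$. Condition on a history in which all earlier epochs succeeded. Apply Lemma 9 with the action sets and the final function $\bar b\mathbf 1_{\mathcal D}$ of epoch $\ell-1$. By Theorem 1, the expected sum of gaps in epoch $\ell$ is at most

$$4R^8\big(R^52^{1-\ell}H'_\ell+2\tau\big)\le8\sqrt6\,R^{33}\sqrt{H'_\ell}+8\tau R^8.$$

The epoch lengths grow geometrically. Hence $\sum_\ell\sqrt{H'_\ell}=\mathcal O(\sqrt T)$, and there are at most $\iota$ epochs. This proves the regret bound.

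Algorithm 3 makes $n^3$ projected steps in polynomial dimension, and only after $n\le T$ probes have been collected. All other work consists of matrix operations, Lemma 8(b), and enumeration of the actions at visited states. ∎

### C.2 Proof of Lemma 6

Let $\mathcal G$ be the space of state functions vanishing outside $\mathcal D$. We claim that it has a subspace $\mathcal G_0$ of codimension at most $d+1$ in which every $g$ has a representation

$$g(s)=V(s)-PV(s,a)\ \text{ for all }(s,a),\qquad\mathrm{sp}(V)\le\kappa\|g\|_\infty.\tag{8}$$

Take the kernel of the linear map $g\mapsto(w^{\pi_0}_g,J^{\pi_0}_g)$. For $g$ in this kernel, $PV^{\pi_0}_g(s,a)$ does not depend on $a$. So (8) holds with $V=V^{\pi_0}_g$, by Definition 2.

If action values are linear, apply the argument following (4) to the span of the features and the constants. It shows that $PV^{\pi_0}_g$ lies in that span for every $g\in\mathcal G$. On a subspace of codimension at most $d+1$, the function $PV^{\pi_0}_g$ is therefore constant and $J^{\pi_0}_g=0$. There $V^{\pi_0}_g-g$ is constant, and (8) holds with $\kappa=2$.

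For $\pi\in\mathcal P$, the function $g_\pi=\langle w^*,\psi(\cdot,\pi)\rangle$ lies in $\mathcal G$ by Lemma 1(b), and is bounded by $\Lambda$. Apply Lemma 8(a) in $\mathcal G/\mathcal G_0$. It gives fixed policies $\pi^{(i)}$, at most $d+1$ of them, such that

$$g_\pi=\sum_i\alpha_{\pi,i}\,g_{\pi^{(i)}}+g'_\pi,\qquad|\alpha_{\pi,i}|\le1,\qquad g'_\pi\in\mathcal G_0.$$

In particular, $\|g'_\pi\|_\infty\le(d+2)\Lambda$.

The first sum contributes a matrix of rank at most $d+1$ to $(\langle w^*,Y_{I,\pi}\rangle)$. For the remainder, use Lemma 10 and a union bound over $\mathcal P$ and all time intervals. With probability at least $1-1/(2T)$, it contributes at most $\beta$ to every entry. This verifies the rank test.

Finally, $\Delta(s,\pi_{w^*})\le1/T$ by the choice of the net. Each summand of $E_I(w^*,\lceil TJ^*\rceil/T)$ is thus within $2/T$ of $J^*-r-\Delta=PV^*-V^*$. Lemma 10, applied with $G=\Lambda$, and a union bound over intervals verify the other test with probability at least $1-1/(2T)$. ∎

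### C.3 Proof of Lemma 7

Let $(w_j,J_j)$ be the pair chosen in the completed epoch $I_j$, and put $E_{ij}=E_{I_i}(w_j,J_j)$. Then $|E_{ij}|\le\beta$ for $i<j$, and $E_{jj}\ge\gamma$.

**Marking epochs.** Go through the completed epochs in *reverse* order. Mark $j$ if $\|w_j\|_{G^{-1}}>1$, where $G=T^{-1}I+\sum_lw_lw_l^\top$ and the sum is over the epochs marked so far. By Lemma 8(f), at most $d\iota$ epochs are marked.

For an unmarked $j$, expanding $w_j=G(G^{-1}w_j)$ gives

$$w_j=\sum_{l>j,\ l\text{ marked}}\alpha_{jl}w_l+e_j,\qquad\sum_l\alpha_{jl}^2\le1,\qquad\|e_j\|\le T^{-1/2}.\tag{9}$$

**Low rank between marks.** Consider a run of consecutive unmarked epochs. Every $w_l$ in (9) was chosen after the whole run, so it passed the rank test on every epoch of the run. Also, $\|Y_{I,\pi}\|\le\sqrt T$.

For $i,j$ in the run, the matrix $(\langle w_j,Y_{I_i,\pi_{w_j}}\rangle)$ is therefore entrywise within $\beta\sqrt{d\iota}+1\le\beta'$ of a matrix of rank at most $d\iota(d+1)$. The remaining terms of $E_{ij}$ have rank at most $d+2$. Hence, on the run, $E$ is entrywise within $\beta'$ of a matrix $E'$ of rank at most $p$.

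**Length of a run.** Using an orthonormal basis of the column space, write $E'_{ij}=\langle x_i,v_j\rangle$ in $\mathbb R^p$, with $\|x_i\|\le1$. The entries of $E'$ are bounded by $3B\Lambda\sqrt T$, so $\|v_j\|\le3B\Lambda T$.

Let $G_j=(3B\Lambda T)^{-2}I+\sum_{i<j}x_ix_i^\top$, summing within the run. For each of the first $p\iota+1$ indices of the run,

$$\|v_j\|_{G_j}^2\le1+4p\iota\beta'^2\le(\gamma-\beta')^2\le\langle x_j,v_j\rangle^2.$$

Thus $\|x_j\|_{G_j^{-1}}\ge1$. By Lemma 8(f), the run has at most $p\iota$ epochs.

There are at most $d\iota+1$ runs, so the total number of epochs is $\mathcal O(dp\iota^2)=\mathcal O(d^3\iota^3)$. ∎

### C.4 Proof of Theorem 3

If $\beta'>\sqrt T$, the claim follows from $\mathrm{Reg}_T\le T$. Otherwise, work on the event of Lemma 6, on which every chosen $J$ is at least $J^*$.

During an epoch we have $a_t=\pi_w(s_t)$. The stopping rule therefore gives

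$$\sum_{t\in I}\big(J^*-r(s_t,a_t)\big)\le\sum_{t\in I}\big(J-r(s_t,a_t)\big)\le\gamma\sqrt{|I|}+1.$$

With $M\le T$ epochs, Cauchy–Schwarz gives $\mathrm{Reg}_T\le(\gamma+1)\sqrt{MT}$. Substitute $\gamma=\mathcal O(d^3\Lambda\sqrt\kappa\,\iota^2)$ and the bound of Lemma 7. ∎

## D Some Auxiliary Lemmas for the Proofs

**Lemma 8.** The following facts are standard.

(a) (Awerbuch and Kleinberg 2008.) A compact set spanning a finite-dimensional space contains a basis in which all its elements have coordinates in $[-1,1]$.

(b) (Khachiyan 1996.) Given $z_1,\ldots,z_A\in\mathbb R^d$, one can compute in $\mathrm{poly}(d,A)$ operations a distribution $p$ with $z_az_a^\top\preceq2d\sum_{a'}p(a')z_{a'}z_{a'}^\top$ for all $a$.

(c) (Pinelis 1994.) If $X_1,\ldots,X_n$ are martingale differences in a Euclidean space with $\|X_t\|\le G$, then $\Pr(\|\sum_tX_t\|\ge x)\le2e^{-x^2/(2nG^2)}$.

(d) If $q_t\in[-1,1]^A$ and $p_t\propto\exp(n^{-1/2}\sum_{i<t}q_i)$, then

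$$0\le\max_a\sum_{t=1}^n\big(q_t(a)-\langle p_t,q_t\rangle\big)\le\sqrt n\,(\log A+1/2).$$

Indeed, the potential $\sqrt n\log\big(A^{-1}\sum_a\exp(n^{-1/2}\sum_{i\le t}q_i(a))\big)$ has increments between $\langle p_t,q_t\rangle$ and $\langle p_t,q_t\rangle+1/(2\sqrt n)$. See Gofer and Mansour (2016) for the lower bound.

(e) (Zinkevich 2003.) Suppose that $\|f_j\|\le G$, $u_1=0$ and $u_{j+1}=\mathrm{Proj}(u_j+f_j/(G\sqrt M))$, projecting onto the unit ball. Then $\frac1M\sum_{j\le M}\langle y-u_j,f_j\rangle\le G/\sqrt M$ for all $\|y\|\le1$.

(f) Suppose that $x_1,\ldots,x_M\in\mathbb R^p$ have norm at most $X$ and satisfy $\|x_j\|_{G_j^{-1}}\ge1$, where $G_j=\mu I+\sum_{i<j}x_ix_i^\top$. Then $2^M\le(1+MX^2/\mu)^p$, because the determinant at least doubles at each step.

**Lemma 9.** Let Assumption 3 hold, and let $g:\mathcal S\to[0,1]$. Any history-dependent behavior using active actions satisfies

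$$\mathbf E\sum_{t<L}g(s_t)\le L\|g\|_\star+2\tau.$$

Moreover, a probe with any policy satisfies $\mathbf Eg(s')\le R\|g\|_\star+2\tau T^{-3}$.

*Proof.* Let $V$ solve the optimality equation for the reward $g$ on the active actions. By (2), $\mathrm{sp}(V)\le2\tau$. Since $g+PV\le\|g\|_\star+V$,

$$\mathbf E\sum_{t<L}g(s_t)\le L\|g\|_\star+\mathbf E[V(s_0)-V(s_L)].$$

This gives the first claim.

For the second, condition on the policy $\pi'$ with which the probe's script begins, and start the clock at the stationary draw $s_0\sim d^{\pi'}$. The state $s'$ occurs by time $R-N$. Continue from it with $\pi'$ until time $L=R$. The law of $s_L$ is then within $T^{-3}$ of $d^{\pi'}$, so the last expectation is at most $2\tau T^{-3}$. As $g\ge0$, the claim follows. ∎

**Lemma 10.** Let $g=V-PV$ satisfy $|g|\le G$ and $\mathrm{sp}(V)\le\kappa G$, where $\kappa\ge1$. For any behavior and any fixed interval $I$, with probability at least $1-\delta$,

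$$\Big|\sum_{t\in I}g(s_t,a_t)\Big|=\mathcal O\Big(G\sqrt{\kappa|I|\log(2/\delta)}\Big).$$

*Proof.* The claim is immediate if $|I|\le\kappa$. Otherwise, split $I$ into at most $2|I|/\kappa$ blocks $[t_1,t_2)$ of length at most $2\kappa$. The quantities

$$\sum_{t_1\le t<t_2}g(s_t,a_t)-V(s_{t_1})+V(s_{t_2})$$

are martingale differences bounded by $3\kappa G$. Apply Azuma's inequality. The terms in $V$ telescope to at most $\kappa G\le G\sqrt{\kappa|I|}$. ∎
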